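# A Threshold for Normalizing Model Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The value error bound for Model Features (Lehnert & Littman, 2018) assumes latent transition matrices of norm at most one, and the accompanying algorithm tries to meet this assumption by changing basis. We show that such a normalization can be impossible, even if the features have zero loss and may be replaced by many more, arbitrary, approximate features. We construct MDPs with $N$ states, two actions and **three exact features** on which the bound is vacuous for every model with up to $N/\mathrm{polylog}\,N$ features, once the horizon exceeds a multiple of $\log\log N$. Two exact features can always be normalized. More generally, every exact model has a threshold $\rho$. Any norm bound above $\rho$ can be met exactly, with a number of features independent of $N$. Below $\rho$, the exact features give no worst-case advantage over an arbitrary MDP. With $A$ actions the supremum of $\rho$ is exactly $\sqrt A$. For features shared between tasks, we prove a linear lower bound at constant error.

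---

In Reinforcement Learning (RL), an agent can compress its state space by learning features from which future rewards can be predicted. Successor Features (Dayan, 1993; Barreto et al., 2017) support such predictions for one policy. Lehnert & Littman (2018) modified their training objective to obtain *Model Features*, which support predictions for every action sequence.

A small loss alone does not give their value guarantee. Their Theorem 2 also requires every latent transition matrix to have absolute row sums at most one. Gradient descent need not produce such matrices, so their Algorithm 1 interleaves it with changes of basis computed by k-means. This suggests that the norm condition is a matter of coordinates, and that a better normalization step would extend the guarantee to every solution with small loss.

In this paper we determine how far any such step can go. We attach a *normalization radius* to every exact model (Section 1) and prove that it separates the norm bounds that can be met from those that cannot (Section 2). The radius already exceeds one for three features and two actions (Section 3). In transfer, the resulting obstruction appears at constant error (Section 4). The lower bounds allow features of any sign and magnitude, unrelated to the exact ones.

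## 1 Feature Models

We consider finite MDPs with $A\ge2$ actions, transition matrices $P^a$, and reward vectors $r^a$ that have entries in $[-1,1]$ and are not all zero. For an action sequence $u=a_1\cdots a_k$, write $P^u=P^{a_1}\cdots P^{a_k}$, and likewise for other matrices. Throughout, $\|\cdot\|$ is the largest absolute row sum. It is submultiplicative, and it equals the $\ell_1$ norm on row vectors and the $\ell_\infty$ norm on column vectors.

**Definition 1 (Feature Model).** A model with $d$ features consists of $\Phi\in\mathbb R^{|\mathcal S|\times d}$, matrices $M^a\in\mathbb R^{d\times d}$ and columns $w^a\in\mathbb R^d$. With $\|w\|=\max_a\|w^a\|$, its reward and transition errors are
$$\delta=\max_a\|\Phi w^a-r^a\|,\qquad \varepsilon=\|w\|\max_a\|P^a\Phi-\Phi M^a\|.$$
The model is *exact* if $\Phi w^a=r^a$ and $P^a\Phi=\Phi M^a$ for all $a$. It is *$\lambda$-bounded* if $\|M^a\|\le\lambda$ for all $a$.

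Lehnert & Littman consider 1-bounded models. They set $F^a=I+\gamma M^a\bar F$ and $\bar F=(I-\gamma\bar M)^{-1}$, where $\bar M$ is the latent transition matrix of an exploratory policy and $\|\bar M\|\le1$. Their value error bound is
$$\mathcal B=\frac{\delta}{1-\gamma}+\frac{(1+\gamma)\,\varepsilon_\psi\|w\|}{(1-\gamma)^2},\qquad \varepsilon_\psi=\max_a\|\Phi+\gamma P^a\Phi\bar F-\Phi F^a\|.$$
As their proof observes, the last residual equals $\gamma(P^a\Phi-\Phi M^a)\bar F$. Since $\|\bar F^{-1}\|\le1+\gamma$,
$$(1-\gamma)\mathcal B\ \ge\ \delta+\frac{\gamma}{1-\gamma}\,\varepsilon. \tag{1}$$
We call the bound *vacuous* if $\mathcal B\ge1/(1-\gamma)$, because predicting zero already achieves this error.

Norm bounds $\lambda>1$ are also useful. Let $G_\lambda(L)=\sum_{0\le k<L}\lambda^k$. Telescoping $P^u\Phi-\Phi M^u$ gives
$$\|P^ur^a-\Phi M^uw^a\|\le\delta+\varepsilon\, G_\lambda(|u|). \tag{2}$$
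The discounted sum of these errors is finite when $\gamma\lambda<1$. We therefore treat all $\lambda\ge1$.

### 1.1 Mapping Exact Models to Bounded Models

Let $V$ be the span of all vectors $P^ur^a$, and let the $n$ columns of $X$ be a basis of $V$. There are unique $T^a$ and $\theta^a$ with
$$P^aX=XT^a,\qquad r^a=X\theta^a. \tag{3}$$
We call this the *minimal model*, since the column space of every exact model contains $V$. The products $T^u=X^+P^uX$ are uniformly bounded, where $X^+$ is the pseudo-inverse. Hence its Successor Features exist and have zero loss. Another MDP *shares* this model if it satisfies (3) with the same $T^a,\theta^a$ and some feature matrix $X'$.

**Definition 2 (Normalization Radius).** A *$\lambda$-lift* is a matrix $J\in\mathbb R^{n\times d}$ of rank $n$, together with matrices $M^a$, such that
$$T^aJ=JM^a\quad\text{and}\quad\|M^a\|\le\lambda\quad\text{for all }a.$$
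The normalization radius $\rho$ is the infimum of the $\lambda$ for which a $\lambda$-lift exists with some finite $d$.

The radius does not depend on the basis $X$. A lift with $d=n$ is a change of basis. Any lift gives every MDP that shares the model an exact $\lambda$-bounded model: take $\Phi=X'J$ and solve $Jw^a=\theta^a$.

## 2 A Threshold for Normalization

Lifts use only linear combinations of the exact features. Other features can do better on a particular MDP. For example, one-hot features are always exact and 1-bounded. Our main result shows that lifts nevertheless determine the worst case.

**Theorem 1 (Threshold).** *Fix an MDP whose minimal model has $n$ features and radius $\rho$, and let $\lambda\ge1$.*

*(a) If $\lambda>\rho$, every MDP that shares this model has an exact $\lambda$-bounded model with at most $2n\lceil 8n^2\lambda/(\lambda-\rho)\rceil^{n-1}$ features.*

*(b) If $\lambda<\rho$, then $\kappa=\frac{1-2\log_A\lambda}{1+2\log_A\lambda}$ is positive, and there is $c>0$ with the following property. For infinitely many $N$, some $N$-state MDP shares this model, and each of its $\lambda$-bounded models with $d\le cN^\kappa/\log^6N$ features satisfies*
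$$\delta+\varepsilon\,G_\lambda(\log_A\log N)\ge c .$$

The factor multiplying $\varepsilon$ has order $\log\log N$ if $\lambda=1$, and order $(\log N)^{\log_A\lambda}$ if $\lambda>1$.

Intuitively, an accurate bounded model below the threshold cannot be linear in the exact features. It must therefore separate two state distributions that have the same exact features. We place a maze in front of the MDP, with exits that lead to one distribution or the other in a random pattern. The exact features vanish throughout the maze. The bounded model has to predict its own features at the exits, and this forces it to encode the pattern. All proofs are in Appendix A.

The error in part (b) is optimal up to a constant factor, because it can be achieved on any MDP.

**Proposition 1.** *For $\lambda\ge1$ and integer $L\ge1$, every MDP has a $\lambda$-bounded model with $d\le4^{A^L}$, $\delta=0$ and $\varepsilon=1/G_\lambda(L)$.*

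The number of features allowed in Theorem 1(b) permits $L=\log_A\log N-O(1)$. Thus, below the threshold, having $n$ exact features improves the worst-case error by at most a constant factor.

### 2.1 Range of the Threshold

**Theorem 2.** *The normalization radius has the following properties.*

*(a) Every minimal model satisfies $\rho\le\sqrt{\min(n,A)}$.*

*(b) If $n\le2$, a 1-lift exists.*

*(c) The supremum of $\rho$ over MDPs with $A$ actions is $\sqrt A$. Over those with at most $n$ exact features, it is $\Theta(\sqrt{\min(n,A)})$.*

This identifies a critical discount factor for the relaxed condition $\gamma\lambda<1$. If $\gamma<1/\sqrt A$, every exact model can be made to satisfy the condition, with zero error and a size independent of the number of states. If $\gamma>1/\sqrt A$, some exact model falls under Theorem 1(b) even with $\lambda=1/\gamma$.

## 3 Three Features That Cannot Be Normalized

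The *cube MDP* has states $v\in\{\pm1\}^3$, reward $v_1$, and two deterministic actions:
$$0:\ v\mapsto(v_2,v_3,v_1),\qquad 1:\ v\mapsto(v_1,v_1,-v_2).$$
Its minimal features are the three coordinates.

**Theorem 3 (Three Features).** *The cube MDP has $\rho\ge1.1$. There are absolute constants $c,C>0$ and, for infinitely many $N$, an MDP with $N$ states, two actions and three exact features, on which every 1-bounded model with $d\le cN/\log^6N$ features satisfies*
$$\delta+C\varepsilon\log\log N\ge1 .$$
*In particular, if $\gamma/(1-\gamma)\ge C\log\log N$, then $\mathcal B$ is vacuous for all these models.*

Here the two distributions are uniform on the tetrahedra $v_1v_2v_3=1$ and $v_1v_2v_3=-1$. Both give expected reward zero under every action sequence, yet every accurate 1-bounded model separates them.

On the MDPs of Theorem 3, a learner can attain zero loss with three features. No normalization, enlargement or retraining makes $\mathcal B$ informative without using almost as many features as states. By Theorem 2(b), three is the smallest number for which this can happen.

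## 4 Transfer

In the transfer protocol of Lehnert & Littman, the features are fixed and the latent dynamics are refitted to each task. Changing tasks can play the role of the maze, and the factor $\log\log N$ then disappears.

**Theorem 4 (Shared Features).** *For every power of two $Q$ there are $Q$ tasks on $Q+8$ states, with two actions and common rewards, for which one model with three features is simultaneously exact. Suppose that $\Phi$ and $w^a$ are common to all tasks, and that each task has its own 1-bounded latent matrices with errors at most $\delta\le1/2$ and $\varepsilon\le1/120$. Then*
$$d\ge\bigl(1-(120\,\varepsilon)^2\bigr)Q-1 .$$

Without the norm condition these tasks need no refitting at all. With it, they admit almost no shared compression at small constant error.

## 5 Discussion

The closest results are the upper bounds of Lehnert & Littman (2018), whose framework was developed further in Lehnert & Littman (2020). Michel & Siegle (2024) prove bounds similar to (2) for reduced Markov chains, also governed by the row sum norm. These results evaluate a given model. Ours determine when a small model satisfying the norm hypothesis exists.

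Gaps between linear and probabilistic dimension are well known in positive realization theory (Benvenuti & Farina, 2004; Fanizza et al., 2022). Those separations rest on positivity. The models considered here may be signed, unbounded and approximate. The idea that a probabilistic model must separate observationally equivalent mixtures is *preparation contextuality* (Spekkens, 2005). Parity classes of bit strings are used for this purpose by Spekkens et al. (2009). We prove a robust analogue for norm-bounded models and turn it into a dimension bound for every model below its threshold.

The equation $T^aJ=JM^a$ also defines vector-norm Lyapunov functions (Molchanov & Pyatnitskiy, 1989; Kiendl et al., 1992). The ellipsoid estimates behind Theorem 2(a) are due to Ando & Shih (1998) and Blondel et al. (2005). Theorem 2(b) adapts Blackwell's (1953) comparison of dichotomies, and Theorem 2(c) uses a Euclidean section of $\ell_1$ in the spirit of Kashin (1977). Bounding rank through the spectral norm of a sign matrix is standard in communication complexity. Proposition 1 uses the familiar device of averaging over a cutoff.

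Our lower bounds concern the guarantee. The exact features predict the expected rewards of all action sequences perfectly. We do not settle the boundary case $\lambda=\rho$ in general, and we do not claim that the factor $\log^6N$, or the exponent $\kappa$ for $\lambda>1$, is optimal.

## 6 Conclusion

The normalization radius determines whether exact Model Features can be brought under a norm bound at a cost independent of the number of states. Two features can always be normalized, while three can require nearly the whole state space. For $\gamma>1/\sqrt A$, relaxing the bound to $1/\gamma$ does not remove the obstruction. A guarantee that covers all compact zero-loss solutions must therefore replace the row sum condition.

## A Proofs of Theoretical Results

Constants $c,C>0$ may change between lines. They may depend on the fixed base MDP and on $\lambda$, but never on the size of the maze or on the model under consideration. If $w=0$, then $\delta=\max_a\|r^a\|$ and the error lower bounds are immediate. Otherwise we rescale $\Phi$ and $w$ so that $\|w\|=1$, which leaves $\delta$ and $\varepsilon$ unchanged.

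**Lemma 1 (Correcting a Lift).** *If $JW=I$, $\|M^a\|\le\lambda$ and $\|T^aJ-JM^a\|\le\eta$ for all $a$, then $J$ is a $(\lambda+\eta\|W\|)$-lift.*

*Proof.* Use the matrices $M^a+W(T^aJ-JM^a)$. ∎

**Proof of Theorem 1(a).** Put $\lambda'=(\lambda+\rho)/2$ and $\eta=(\lambda-\rho)/(4n^2\lambda)$. Take a $\lambda'$-lift $J$ and delete its zero columns, along with the corresponding rows and columns of each $M^a$.

Pass to an Auerbach basis for the norm $x\mapsto\|xJ\|$, that is, a basis of unit vectors whose coordinate functionals have norm one. Each row of $J$ now has norm one. By Hahn–Banach, $J$ has a right inverse $W$ with entries in $[-1,1]$, so $\|W\|\le n$.

Let $g_j$ be the columns of $J$ and $t_j=\|g_j\|$, so that $\sum_jt_j\le n$. Divide the surface of $[-1,1]^n$ into at most $2n\lceil2/\eta\rceil^{n-1}$ cells of $\ell_\infty$ diameter at most $\eta$. For each cell $k$ containing some $g_j/t_j$, define
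$$S_{jk}=\mathbf 1[g_j/t_j\in\text{cell }k],\qquad U_{kj}=\frac{S_{jk}t_j}{\sum_iS_{ik}t_i}.$$
Both matrices have norm one. Column $j$ of $JSU$ is $t_j$ times an average of points in the cell of $g_j/t_j$. Hence $\|JSU-J\|\le n\eta$.

Put $J'=JS$ and $M'^a=UM^aS$. Then $\|M'^a\|\le\lambda'$, and
$$\|T^aJ'-J'M'^a\|=\|(J-JSU)M^aS\|\le n\eta\lambda'.$$
Also $\|J'UW-I\|\le n^2\eta\le1/2$, so $J'$ has a right inverse of norm at most $2n$. By Lemma 1, $J'$ is a lift with bound $\lambda'(1+2n^2\eta)\le\lambda$. ∎

For the lower bounds, define the *nonlinearity* of a feature matrix $\Psi$ on the base MDP by
$$\nu(\Psi)=\|\Psi-XX^+\Psi\|.$$
If $(\Psi,M,w)$ is a model and $J=X^+\Psi$, then
$$T^aJ-JM^a=X^+P^a(XJ-\Psi)+X^+(P^a\Psi-\Psi M^a).$$
Therefore
$$\|T^aJ-JM^a\|\le\|X^+\|\,(\nu(\Psi)+\varepsilon). \tag{4}$$

**Lemma 2 (Forced Nonlinearity).** *If $\lambda<\rho$, every $\lambda$-bounded model $(\Psi,M,w)$ of the base MDP with $\|w\|=1$ satisfies $\delta+\varepsilon+\nu(\Psi)\ge c$, regardless of its dimension.*

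*Proof.* Fix a basis $P^{u_i}r^{a_i}$, $1\le i\le n$, of $V$. The matrix $O$ with columns $X^+P^{u_i}r^{a_i}$ is invertible. Let $W_0$ have columns $M^{u_i}w^{a_i}$. Then $\|W_0\|\le C$, and (2) gives $\|JW_0-O\|\le C(\delta+\varepsilon)$.

If $\delta+\varepsilon$ is below a suitable constant, $W_0(JW_0)^{-1}$ is a right inverse of $J$ with norm at most $C$. Lemma 1 and (4) then give $\rho\le\lambda+C(\nu(\Psi)+\varepsilon)$. ∎

The next lemma supplies the exit pattern of the maze.

**Lemma 3 (Exit Pattern).** *Let $Q\ge2$ be a multiple of $A^D$. There is $\sigma:\mathbb Z_Q\to\{\pm1\}$ with the following properties.*

*(i) The matrix $(\sigma(x+j))_{x\in\mathbb Z_Q,\,0\le j<A^D}$ has spectral norm at most $C\sqrt{Q\log Q}$.*

*(ii) For every $\ell=A^k$ with $0\le k\le D$, every $f\in[-1,1]^\ell$, and every $B\subseteq\mathbb Z_Q$ contained in one residue class modulo $\ell$,*
$$\sum_{x\in B}\Bigl|\frac1\ell\sum_{j=0}^{\ell-1}\sigma(x+j)f_j\Bigr|\le C\Bigl(\sqrt{|B|}+|B|\sqrt{\frac{\log Q}{\ell}}\Bigr).$$

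*Proof.* Choose independent uniform signs. The matrix in (i) is a submatrix of $(\sigma(x+y))_{x,y\in\mathbb Z_Q}$, whose singular values are the numbers $|\sum_x\sigma(x)e^{2\pi\mathrm i x\xi/Q}|$. Apply Hoeffding's inequality to their real and imaginary parts. A union bound over $\xi$ gives (i) with probability at least $3/4$.

For (ii), convexity reduces the claim to $f\in\{\pm1\}^\ell$. Fix $\ell$, $f$, a set $B$ of size $b\ge1$, and signs $(\tau_x)_{x\in B}$. The windows $\{x,\dots,x+\ell-1\}$ for $x\in B$ are disjoint. Thus $\sum_{x,j}\tau_xf_j\sigma(x+j)$ is a sum of $b\ell$ independent signs. It exceeds $\sqrt{2b\ell(2\ell+4b\log Q)}$ with probability at most $e^{-2\ell}Q^{-4b}$. The total failure probability is at most
$$\sum_{\ell\ge1}\sum_{b\ge1}2^\ell(2Q)^be^{-2\ell}Q^{-4b}<1/4 .$$
Maximizing over $\tau$ and dividing by $\ell$ gives (ii). ∎

**Lemma 4 (Maze).** *Let the base MDP have $m$ states, and let $1\le\lambda<\sqrt A$. For large $D$, put $Q=A^D\lceil\lambda^{2D}\rceil$. Some MDP with $2m+mDQ$ states shares the minimal model and has the following property. For each of its $\lambda$-bounded models $(\Phi,M,w)$ with $\|w\|=1$ and*
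$$d\le(A/\lambda^2)^D/D^5, \tag{5}$$
*there is a model $(\Psi,M,w)$ of the base MDP with errors at most $\delta,\varepsilon$ and with $\nu(\Psi)\le C\varepsilon\,G_\lambda(\log_AD)$.*

*Proof.* **Construction.** Take two copies of the base MDP, with states $(\tau,s)$ for $\tau=\pm1$. Transitions preserve $\tau$. The reward is $\tau r^a(s)$ and the exact feature vector is $\tau X(s)$.

Let $z_1,\dots,z_m$ be the rows of $I-XX^+$, and let $Z=1+\|I-XX^+\|$. Define probability distributions
$$\mu_i^\pm(\tau,s)=\frac{1\pm\tau z_i(s)/Z}{2m}.$$
Their mean exact feature vectors are $\pm z_iX/(mZ)=0$.

Add states $(i,x,k)$ for $1\le i\le m$, $x\in\mathbb Z_Q$ and $1\le k\le D$, with zero rewards and zero exact features. Action $a\in\{0,\dots,A-1\}$ moves $(i,x,k)$ to $(i,x+aA^{k-1},k-1)$. Here $(i,x,0)$ stands for a state drawn from $\mu_i^{\sigma(x)}$, with $\sigma$ from Lemma 3. Equations (3) hold at every state.

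**Reduction to one maze.** Given a model, put $\Psi(s)=\frac12(\Phi(1,s)-\Phi(-1,s))$. By the triangle inequality, its errors on the base MDP are at most $\delta$ and $\varepsilon$.

Fix $i$ and drop it from the notation. Let $\bar\phi$ be the average of $\Phi$ over the two copies, and let $\Delta=z_i\Psi/(mZ)$. The expected feature vector at exit $x$ is
$$\Phi(x,0):=\bar\phi+\sigma(x)\Delta .$$
Since $\nu(\Psi)=\max_i\|z_i\Psi\|$, it suffices to bound $h=\|\Delta\|$. Choose a column $y\in\{\pm1\}^d$ with $\Delta y=h$.

For $j=\sum_{l=1}^ka_lA^{l-1}$, let $y_{k,j}=M^{a_k}\cdots M^{a_1}y$. With all expectations uniform, define
$$Y_k(x)=\mathbb E_{0\le j<A^k}\,\sigma(x+j)\,y_{k,j},\qquad \beta_k=\lambda^{-k}\,\mathbb E_x\|Y_k(x)\|,\qquad H_k=\mathbb E_x\,\Phi(x,k)Y_k(x).$$
We have $Y_k(x)=\mathbb E_a\,M^aY_{k-1}(x')$, where $x'=x+aA^{k-1}$ is uniform when $x$ is. Hence $1=\beta_0\ge\beta_1\ge\cdots$, and
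$$|H_{k-1}-H_k|=\bigl|\mathbb E_{x,a}\bigl(\Phi(x',k-1)-\Phi(x,k)M^a\bigr)Y_{k-1}(x')\bigr|\le\varepsilon\lambda^{k-1}\beta_{k-1}.$$
Let $R(x,j)=\Phi(x,D)y_{D,j}-\bar\phi y$. Subtracting $\bar\phi y\,\mathbb E_x\sigma(x)$ from both $H_0$ and $H_D$ gives
$$h\le\bigl|\mathbb E_{x,j}\,\sigma(x+j)R(x,j)\bigr|+\varepsilon\sum_{k<D}\lambda^k\beta_k. \tag{6}$$

**The first term.** The matrix $R$ has rank at most $d+1$. Telescoping along the path from $(x,D)$ to exit $x+j$ gives $|R(x,j)|\le h+\varepsilon D\lambda^D$. This does not require any bound on $\Phi$.

The inner product of a matrix with $R$ is at most its spectral norm times $\sqrt{\operatorname{rank}R}\,\|R\|_F$. By Lemma 3(i), (5) and $\log Q\le CD$, the first term of (6) is at most
$$C\sqrt{\frac{(d+1)\log Q}{A^D}}\,(h+\varepsilon D\lambda^D)\le\frac{C}{D^2\lambda^D}(h+\varepsilon D\lambda^D)\le\frac h2+\varepsilon$$
for large $D$.

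**The second term.** Let $\ell=A^k$. Each of the $d$ coordinates of $\lambda^{-k}y_{k,j}$, viewed as a function of $j$, lies in $[-1,1]^\ell$. Partition $\mathbb Z_Q$ according to the residue of $x$ modulo $\ell$ and a coordinate at which $Y_k(x)$ has largest absolute value. There are at most $d\ell$ classes. Lemma 3(ii) and Cauchy–Schwarz give
$$\beta_k\le C\bigl(\sqrt{d\ell/Q}+\sqrt{D/\ell}\bigr).$$

Put $\ell_0=\lambda^{2D}D^3$. By (5), $d/Q\le D/\ell_0^2$. Thus $\beta_k\le C\sqrt{D/A^k}$ whenever $A^k\le\ell_0$. For larger $k$, monotonicity gives $\beta_k\le C\sqrt{AD/\ell_0}\le C/(D\lambda^D)$. Using $\beta_k\le1$ for $k<\log_AD$, we obtain
$$\sum_{k<D}\lambda^k\beta_k\le G_\lambda(\log_AD)+C\sqrt D\sum_{k\ge\log_AD}\Bigl(\frac{\lambda}{\sqrt A}\Bigr)^k+C\le C\,G_\lambda(\log_AD).$$
The last step uses $\lambda<\sqrt A$. Substituting both estimates into (6) proves the lemma. ∎

**Proof of Theorem 1(b).** Theorem 2(a), proved independently below, gives $\lambda<\sqrt A$. Hence $\kappa>0$ and Lemma 4 applies. Its MDP has $N=\Theta(D(A\lambda^2)^D)$ states, so $\log N=\Theta(D)$ and $N^\kappa\le CD(A/\lambda^2)^D$. For small $c$, the assumed bound on $d$ therefore implies (5). Lemmas 2 and 4 give
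$$c\le\delta+\varepsilon+C\varepsilon\,G_\lambda(\log_AD)\le C\bigl(\delta+\varepsilon\,G_\lambda(\log_A\log N)\bigr).\qquad∎$$

**Proof of Proposition 1.** A *$k$-table* $f$ assigns a sign to every nonempty action sequence of length at most $k$. Define a distribution $\mu_k(s)$ on $k$-tables recursively. Independently for each $a$, draw $f(a)$ with mean $r^a(s)$, draw $s'\sim P^a(s,\cdot)$, and draw the subtable $f(a\,\cdot)$ from $\mu_{k-1}(s')$.

Use one feature for each $k$-table with $1\le k\le L$. There are $\sum_{k\le L}2^{A+\dots+A^k}\le4^{A^L}$ of them. Let block $k$ of $\Phi(s)$ be $\lambda^{L-k}\mu_k(s)/G_\lambda(L)$, and let $w^a(f)=f(a)$. Then $\delta=0$.

Row $f$ of $M^a$ has a single entry $\lambda$, in the column of $f(a\,\cdot)$, and is zero if $f$ is a 1-table. The matrices $P^a\Phi$ and $\Phi M^a$ agree outside block $L$. In that block, each row of their difference has norm $1/G_\lambda(L)$. ∎

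**Proof of Theorem 2.** Let $K$ be the convex hull of the rows of $X$ and their negatives. It is a full-dimensional symmetric polytope, and (3) gives $KT^a\subseteq K$.

*(a)* We first show that $\rho\le\mu$ whenever all $T^a$ have spectral norm at most $\mu$ in some basis. Let $g$ be a standard Gaussian column in $\mathbb R^n$. Partition $\mathbb R^n$, up to a null set, into finitely many cells $B_i$ of positive probability, each inside an orthant. Choose them so that $\mathbb E\|g-\bar g\|_2\le\eta$, where $\bar g$ is the conditional mean of the cell containing $g$.

Let $J$ have columns $\mathbb E[g\mathbf 1_{g\in B_i}]$. Let row $i$ of $W$ be $\sqrt{\pi/2}$ times the sign vector of $B_i$. Then $JW=I$ and $\|W\|=n\sqrt{\pi/2}$.

For each $a$, there is a standard Gaussian $g'$, jointly Gaussian with $g$, such that $\mathbb E[g'\mid g]=T^ag/\mu$. Put $M^a_{ij}=\mu\,\mathbb P(g\in B_j\mid g'\in B_i)$, so that $\|M^a\|=\mu$. Column $j$ of $T^aJ-JM^a$ is $\mu\,\mathbb E[(g'-\bar g')\mathbf 1_{g\in B_j}]$, so this matrix has norm at most $\mu\eta$. Apply Lemma 1 and let $\eta\to0$.

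John's theorem gives a centered ellipsoid $E$ with $E\subseteq K\subseteq\sqrt n\,E$, so we may take $\mu=\sqrt n$. For $\mu>\sqrt A$, the positive definite form $q(x)=\sum_u\mu^{-2|u|}\|xT^u\|_2^2$ is finite, because the $T^u$ are uniformly bounded. It satisfies $q(xT^a)\le\mu^2q(x)$, so we may also take any such $\mu$.

*(b)* Every symmetric convex polygon is a Minkowski sum of segments. Hence, in dimension at most two, a maximum of finitely many absolute values of linear forms is also a finite sum of absolute values of linear forms. In particular, the norm with unit ball $K$ equals $\|xJ\|$ for some $J$ of rank $n$. Its columns $g_j$ satisfy
$$\sum_j|xT^ag_j|\le\sum_j|xg_j|\quad\text{for every row }x.$$
Take arbitrary rows $y_j$, and write $p(g)=\max_j|y_jg|$ as $\sum_l|x_lg|$. Summing the inequality over $x=x_l$ gives
$$\sum_jy_jT^ag_j\le\sum_jp(T^ag_j)\le\sum_ip(g_i)=\max_{\|M\|\le1}\sum_jy_j(JM)_j ,$$
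where $(JM)_j$ is column $j$. No linear functional separates $T^aJ$ from the compact convex set $\{JM:\|M\|\le1\}$, so $T^aJ$ belongs to it.

*(c)* Fix integers $k\ge1$ and $1\le n_0\le A^k/400$. There are rows $v_b\in\{\pm1\}^{n_0}$, indexed by the action sequences $b$ of length $k$, such that
$$\mathbb E_b|v_bg|\ge\tfrac12\|g\|_2\quad\text{for all }g. \tag{7}$$
To see this, choose them independently and uniformly. For a unit vector $g$, Khintchine's inequality gives each term mean at least $1/\sqrt2$ (Szarek, 1976). Symmetrization and contraction (Ledoux & Talagrand, 1991) bound the expected largest deviation of the average from its mean, over unit $g$, by $4\sqrt{n_0/A^k}\le1/5$. This proves (7).

Assign to each $b$ a coordinate $i(b)$, using each coordinate at most $2A^k/n_0$ times. The states are pairs $(u,v)$ with $|u|<k$ and $v\in\{\pm v_b\}$, and the reward is the first coordinate of $v$. An action is appended to $u$. If this completes a sequence $b$ of length $k$, the next state is instead $(\emptyset,\,v(i(b))\,v_b)$.

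The functions that are linear in $v$ for each $u$ form an invariant space containing the reward, and hence containing $V$. A $\lambda$-lift therefore gives an exact model with $\Phi(\emptyset,v)=vJ$ for some matrix $J$. We have $J\ne0$ because the rewards are nonzero. Exactness gives
$$v(i(b))\,v_bJ=vJM^b$$
for all $v\in\{\pm v_{b'}\}$. These vectors span $\mathbb R^{n_0}$ by (7), so the identity also holds for $v=e_{i(b)}$. Writing $g_j$ for the columns of $J$, we get
$$\frac12\sum_j\|g_j\|_2\le\mathbb E_b\|v_bJ\|\le\lambda^k\,\mathbb E_b\|e_{i(b)}J\|\le\frac{2\lambda^k}{n_0}\sum_{i,j}|J_{ij}|\le\frac{2\lambda^k}{\sqrt{n_0}}\sum_j\|g_j\|_2 .$$
Thus $\rho\ge(\sqrt{n_0}/4)^{1/k}$.

With $n_0=\lfloor A^k/400\rfloor$ and $k\to\infty$, this bound tends to $\sqrt A$. With $k=1$ and $n_0=\min(n,\lfloor A/400\rfloor)$, the MDP has at most $n$ exact features and $\rho=\Omega(\sqrt{\min(n,A)})$. For $A<400$, a one-state MDP has $\rho=1$ and gives the same order. Part (a) supplies the upper bounds. ∎

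**Lemma 5 (Cube).** *The cube MDP has $\rho\ge1.1$. Each of its 1-bounded models with $\|w\|=1$ satisfies $1-\delta\le29(\varepsilon+\nu(\Psi))$.*

*Proof.* Suppose that $\|M^a\|\le\lambda$ and $\|T^aJ-JM^a\|\le\eta$. Put $p(x)=\|xJ\|$ and $h=p(e_1)$. For $x\in[-1,1]^3$ we have $p(xT^a)\le\lambda p(x)+3\eta$. We apply this along the paths
$$e_3\xrightarrow{0}e_2\xrightarrow{0}e_1\xrightarrow{1}(1,1,0)\xrightarrow{1}(1,1,-1)\xrightarrow{0}(1,-1,1)\xrightarrow{0}(-1,1,1),\qquad(1,-1,1)\xrightarrow{1}(1,1,1).$$

Hlawka's inequality states that $|x+y|+|x+z|+|y+z|\le|x|+|y|+|z|+|x+y+z|$ for real $x,y,z$. Summing it over the columns of $J$ gives
$$2\bigl(p(e_1)+p(e_2)+p(e_3)\bigr)\le p(1,1,-1)+p(1,-1,1)+p(-1,1,1)+p(1,1,1). \tag{8}$$

For a $\lambda$-lift, $\eta=0$ and $h>0$. Then (8) implies $2(1+\lambda^{-1}+\lambda^{-2})\le\lambda^2+\lambda^3+2\lambda^4$, which is false for $\lambda\le1.1$.

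For a 1-bounded model, take $J=X^+\Psi$. Here $X^+=X^\top/8$ has norm one, so (4) allows $\eta=\varepsilon+\nu(\Psi)$. Also $h\ge e_1X^+\Psi w^0\ge1-\delta$. Now (8) gives $6h-18\eta\le4h+39\eta$, and hence $h\le29\eta$. ∎

**Proof of Theorem 3.** Apply Lemma 4 to the cube MDP with $\lambda=1$. Then $N=16+8D2^D$, and the assumed bound on $d$ implies (5) for small $c$. Lemmas 4 and 5 give
$$1-\delta\le29(\varepsilon+C\varepsilon\log D)\le C\varepsilon\log\log N.$$
The statement about $\mathcal B$ follows from (1). ∎

**Proof of Theorem 4.** Let $H$ be a $Q\times Q$ Hadamard matrix. Add $Q$ states with zero reward to the cube MDP. In task $j$, either action at the added state $x$ leads to a uniformly random vertex with $v_1v_2v_3=H_{xj}$. Both tetrahedra have mean zero. The cube's three features, extended by zero, are therefore exact in every task, with the same latent model.

Given a shared $\Phi$, let $\Psi(v)=\frac12(\Phi(v)-\Phi(-v))$. The cube's transitions commute with negation and its reward is odd. So $\Psi$, with the latent matrices of any one task, has errors at most $\delta,\varepsilon$ on the cube.

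As an odd function on the cube, $\Psi$ has the expansion $\Psi(v)=vJ+v_1v_2v_3\,\Delta$, where $\Delta=\frac18\sum_vv_1v_2v_3\,\Phi(v)$. Thus $h:=\|\Delta\|=\nu(\Psi)$, and Lemma 5 gives $h\ge\frac1{58}-\frac1{120}>\frac1{120}$.

The means of $\Phi$ on the two tetrahedra are $\bar\phi\pm\Delta$, where $\bar\phi$ is its mean on the cube. Choose $y\in\{\pm1\}^d$ with $\Delta y=h$, and let $M_j^0$ be the latent matrix of action 0 in task $j$. The matrix
$$R_{xj}=\Phi(x)M_j^0y-\bar\phi y$$
has rank at most $d+1$ and satisfies $|R_{xj}-hH_{xj}|\le\varepsilon$. All singular values of $hH$ equal $h\sqrt Q$, so the Eckart–Young theorem gives
$$(Q-d-1)\,h^2Q\le\|R-hH\|_F^2\le\varepsilon^2Q^2 .$$
Rearranging proves the theorem. ∎
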